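\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\tb}{\bar\theta}

\title{The price of a fixed Hamming-weight:\\
Lower bounds for the $k$-models of a Binary Decision Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize Suppose a Boolean function in $n$ variables has an ordered Binary Decision Diagram (BDD) with $s$ nodes. Its models of Hamming-weight $k$ can then be assembled from wildcard rows (01g-rows) by $O(sk^2)$ unions and products, and they have a BDD with $O(snk)$ nodes. We prove that, in the worst case, both bounds are optimal up to a factor $O(\log n)$. This holds for $n\le s\le n^D$ and $C\log n\le k\le n/2$, where $D$ is any constant and $C$ depends on $D$. The first lower bound permits arbitrary 01g-rows and overlapping unions, and it covers all DNNFs. The second holds for every variable ordering, and even for nondeterministic read-once branching programs. In particular, the models of weight $\lfloor n/2\rfloor$ of an explicit BDD with at most $n$ nodes require DNNF size $\Omega(n^3/\log n)$.}
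\end{quote}

\section{Introduction}

This article is about two ways of storing a set of bitstrings. We define them first. The results and the plan of the article follow in 1.1, and earlier work in 1.2. A bitstring $x\in\{0,1\}^n$ is identified with the set of variables that it sets to $1$, so that its Hamming-weight is $|x|$. The {\it support} $\supp(F)$ of a set $F$ of bitstrings is the union of its members.

A {\it 01g-row} [WS] is obtained by partitioning the variables into blocks and prescribing the exact number of $1$'s in each block. Thus $(g_1,1,g_1,0)$ denotes $\{(1,1,0,0),(0,1,1,0)\}$. A {\it row circuit} is a sequence of nonempty sets of bitstrings, called {\it gates}, each of which is
\begin{itemize}
\item an arbitrary 01g-row, or
\item the union $G\cup G'$ of two earlier gates (which may overlap), or
\item the product $G\times G':=\{x\cup x':x\in G,\ x'\in G'\}$ of two earlier gates with disjoint supports.
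\end{itemize}
In the last two cases $G$ and $G'$ are the {\it sons} of the gate. The circuit {\it computes} its last gate.

A {\it nondeterministic read-once branching program}, briefly a {\it program}, is an acyclic digraph with a source and a sink. Some of its edges carry a literal, and no variable occurs twice on a source-sink path. It {\it accepts} $x$ if $x$ satisfies all literals on some source-sink path. Every BDD, whatever its variable ordering, is a program, and so is every free BDD.

{\bf 1.1} By a BDD we mean an ordered one. Let $\varphi:\{0,1\}^n\to\{0,1\}$ have a BDD with $s$ nodes, and let $\Mod(\varphi,k)$ be the set of its {\it $k$-models}, i.e.\ its models of Hamming-weight $k$. Wild and Semegni [WS] describe two constructions of $\Mod(\varphi,k)$ that take polynomially many steps. Their own [WS, 4.3] is a recursion on sets of 01g-rows, and it amounts to a row circuit with $O(sk^2)$ gates. The other [WS, 3.2.2], which they credit to Somenzi, conjoins the BDD with a counter and yields a BDD with $O(snk)$ nodes. They object that this BDD may be large, and note that only a new variable ordering could make it smaller.

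Could a cleverer recursion, or a cleverer ordering, do substantially better? In the worst case the answer is no. For every constant $D$ and all $n\le s\le n^D$, with $n$ large, we construct a function $\varphi$ whose BDD has at most $s$ nodes and such that, for $C\log n\le k\le n/2$ (where $C=C(D)$),
\begin{itemize}
\item every row circuit for $\Mod(\varphi,k)$ has $\Omega(sk^2/\log n)$ gates,
\item every program for $\Mod(\varphi,k)$ has $\Omega(snk/\log n)$ nodes.
\end{itemize}
Hence in this range the worst-case advantage of the wildcard recursion over decision diagrams is the factor $n/k$, up to a logarithm. The first bound carries over to circuits in decomposable negation normal form (DNNFs). For instance, if $s=n$ and $k=\lfloor n/2\rfloor$, then one cardinality constraint turns a BDD of linear size into a set of DNNF size $\Theta(n^3/\log n)$. These bounds are unconditional. They count gates and nodes, and we make no claim about the running time of unrestricted algorithms.

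Section 2 recalls the upper bounds, and Section 3 constructs $\varphi$. Section 4 contains the Theorem (4.3) and its consequences for other kinds of circuits (4.4). The proofs of two lemmas are deferred to Section 5. Section 6 discusses the remaining logarithm.

{\bf 1.2} The factor $k^2$ goes back to Strassen's homogenization of arithmetic circuits [S]. Amarilli, Bourhis, Jachiet and Mengel [ABJM, Prop.\ 4.1] adapt it to d-DNNFs with `range gates', which are wildcards on intervals. They restrict such a circuit to weight at most $k$ while multiplying its size by $O(k^2)$. By 4.4 this is optimal up to a logarithm in the range above, already for inputs that come from BDDs.

The closest lower bounds that we know are the following. Bollig and Wegener [BW] determine the worst growth of BDDs under one synthesis step followed by optimal reordering, and the worst cost of making a BDD read all variables. In their synthesis problem both operands are chosen freely, and the result must be an ordered BDD. Shih, Van den Broeck, Beame and Amarilli [SVBA, Prop.\ 7.1] show that smoothing a BDD can cost a factor $n$ if the variable tree is kept fixed. In our problem one operand is merely a counter, and the result need not respect any ordering or variable tree. We know of no earlier lower bound close to $sk^2$ for DNNFs, or close to $snk$ for programs, that represent the $k$-models of a BDD of size $s\ge n$.

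Several of our tools are standard. The cuts of 4.1 are the rectangles used in [BRS] and [BCMS]. That a representation of fixed weight must mention all variables is also used in [CM]. Summing charges over a parse tree, and passing to the heaviest members of each gate, are ideas of Jerrum and Snir [JS]. Our selector variables are small index gadgets as in [RM], and the estimates for expander walks are of the type found in [HLW]. What we add is a way to charge each wire by a determinant. The determinant limits how many models can use the wire, and the determinants met by a typical model have a sum that is bounded away from zero.

\section{Building $\Mod(\varphi,k)$ from a BDD}

Let $B$ be a BDD of $\varphi(x_1,\ldots,x_n)$ with $s$ nodes, and let $k\ge1$.

{\bf 2.1} Here is the recursion of [WS, 4.3] in our notation. Let $g(Y,i)$ be the 01g-row of all $i$-element subsets of $Y$. For a node $b$ that tests $x_\beta$, let $F(b,j)$ consist of the $j$-element subsets of $\{x_\beta,\ldots,x_n\}$ that lead from $b$ to $\top$. At the sinks $F(\top,0)=\{\emptyset\}$, and all other sets are empty. Suppose the edges from $b$ to its sons $b_0,b_1$ skip the sets of variables $Y_0,Y_1$. Then
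\begin{equation}\label{rec}
F(b,j)=\bigcup_i g(Y_0,i)\times F(b_0,j-i)\ \cup\ \bigcup_i g(\{x_\beta\},1)\times g(Y_1,i)\times F(b_1,j-i-1).
\end{equation}
Variables that precede the root are treated like a skipped set. Only $j\le k$ is needed, and empty terms are dropped. This gives a row circuit with $O(sk^2)$ gates.

{\bf 2.2} A {\it DNNF} is a circuit of $\wedge$-gates and $\vee$-gates over literals, in which the inputs of each $\wedge$-gate mention disjoint sets of variables. Its size is the number of gates and wires. To turn (\ref{rec}) into a DNNF we must spell out the wildcards.

Call an initial or final part of a dyadic interval of variables a {\it segment}. There are $O(n\log n)$ segments, and each nonempty one arises from a shorter one by adding a variable. So all conditions `exactly $i$ ones in this segment' $(i\le k)$ cost $O(nk\log n)$ together. Each of the $O(s)$ skipped sets $Y$ is a disjoint union of at most two segments, so its rows $g(Y,i)$ cost a further $O(k^2)$. The total is $O(sk^2+nk\log n)$, which is $O(sk^2)$ when $s\ge n$ and $k\ge\log n$.

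{\bf 2.3} Somenzi's BDD reads all variables in order. It remembers the index of the next variable, the node of $B$ that it has reached, and the number of $1$'s so far. Hence it has $O(snk)$ nodes. If no edge of $B$ skips a variable, then the node determines the index, and $O(sk)$ nodes or gates suffice. A hard example must therefore skip many variables.

\section{A function whose $k$-models are expensive}

Fix an integer $D\ge1$. Let $n$ be large in terms of $D$, and let $n\le s\le n^D$. The constants in $O(\cdot)$ and $\Omega(\cdot)$, and the rates in $o(1)$, depend only on $D$. Logarithms are natural.

{\bf 3.1} Put
\[
q:=D+3,\qquad m:=50q,\qquad \ell:=\lceil 10^5D\log n\rceil,\qquad L:=m\ell .
\]
Let $W$ be the largest square that is at most $n/(20L)$, and let $K=2^r$ be the largest power of two that is at most $s/n$. Then
\begin{equation}\label{par}
n/25\le WL\le n/20,\qquad s/(50L)\le KW\le s/(20L),\qquad r\le\ell .
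\end{equation}
We use a theorem of Gabber and Galil ([GG], see [HLW, Thm.\ 8.2]). For every square $W$ there is an explicit $8$-regular multigraph on $V=\{1,\ldots,W\}$ whose symmetric transition matrix $M$ has norm at most $\lambda:=5\sqrt2/8$ on the vectors orthogonal to the constants. A {\it walk} is a sequence $\omega=(v_1,\ldots,v_L)$ in $V$ in which consecutive vertices are adjacent.

Call the numbers $1,\ldots,L$ {\it layers}, and group them into $m$ {\it zones} of $\ell$ consecutive layers. The variables of $\varphi$ are, in this order:
\begin{itemize}
\item the bits $a_1,\ldots,a_r$ of an {\it address} $a$;
\item for $i=1,\ldots,L$ a {\it selector} $t_i$, followed by the $4W$ variables $y(i,v,b,c)$ with $v\in V$ and $b,c\in\{0,1\}$, sorted by $v$;
\item as many {\it dummy} variables as it takes to reach $n$ (there are at least $n/2$ of them).
\end{itemize}
If $i$ is the $e$-th layer of its zone, put $a(i):=a_e$ for $e\le r$, and $a(i):=0$ otherwise. Thus the values $a(i)$ on any one zone determine $a$.

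Given a bitstring, call $v$ {\it open in layer $i$} if $y(i,v,a(i),t_i)=1$. Let $v_1$ be the least vertex that is open in layer $1$, and let $v_{i+1}$ be the least neighbour of $v_i$ that is open in layer $i+1$. We put $\varphi=1$ if and only if all of $v_1,\ldots,v_L$ exist. Only two properties of $\varphi$ matter for the lower bounds. First, for every model there is a walk whose $i$-th vertex is open in layer $i$, for all $i$. Second, a bitstring that has such a walk, and no other open vertices, is a model.

A BDD for $\varphi$ first reads the address by a complete tree. For each address it reads $t_1$ and scans layer $1$, which takes $1+2W$ nodes. For each address, each $i\ge2$ and each value of $v_{i-1}$, it reads $t_i$ and scans the neighbours of $v_{i-1}$, which takes at most $1+2\cdot8$ nodes. Including the tree and the sinks, there are at most $17KWL\le s$ nodes.

{\bf 3.2} From now on let $4L\le k\le n/2$ and put $k_0:=\lfloor k/25\rfloor$. Note that $k_0\ge\ell$. Fix values $t=(t_1,\ldots,t_L)$ of the selectors; they will be chosen in 4.2. For an address $a$, call the variables $y(i,v,a(i),t_i)$ {\it live} and the variables $y(i,v,a(i),1-t_i)$ {\it idle}. Each zone has $N:=W\ell$ variables of either kind.

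Let $\omega=(v_1,\ldots,v_L)$ be a walk and let $S$ be a set of $k_0$ idle variables. The {\it test string} $x(a,\omega,S)$ has address $a$ and selectors $t$. Its other $1$'s are
\begin{itemize}
\item the $L$ {\it markers} $y(i,v_i,a(i),t_i)$,
\item the variables in $S$,
\item the first $k-k_0-L-|a|-|t|$ dummy variables.
\end{itemize}
The last number lies between $0$ and $n/2$. Every test string is a $k$-model of $\varphi$.

{\bf 3.3} A {\it random test string} with address $a$ has independent $\omega$ and $S$, chosen as follows. The walk $\omega$ starts at a uniform vertex and moves according to $M$. For $S$ put $\rho:=k_0/(WL)$, so that $\rho\le1/2$ by (\ref{par}). Draw $p_1,\ldots,p_m$ independently and uniformly from $[\rho/2,3\rho/2]$. Put each idle variable of zone $j$ into $S$ with probability $p_j$, independently. Finally condition the whole experiment on $|S|=k_0$. The purpose of the random $p_j$ is to let the weight of a zone fluctuate by an amount of order $k$, instead of $\sqrt k$.

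We need two facts about $\omega$. If $A_i\subseteq V$ is given for each layer $i$ of one zone, then
\begin{equation}\label{hit}
\Pr[v_i\in A_i\mbox{ for all these }i]\le\exp\Big(-\frac1{10}\sum_i\big(1-|A_i|/W\big)\Big).
\end{equation}
To see this, let $P_i$ be the orthogonal projection onto the coordinates in $A_i$, and $J$ the one onto the constants. The probability equals $W^{-1}{\bf 1}^T\prod_i(P_iM)\,{\bf 1}$, which is at most $\prod_i\|P_iM\|$. From $M^2\preceq\lambda^2\,\mathrm{Id}+(1-\lambda^2)J$ we get
\[
\|P_iM\|^2=\|P_iM^2P_i\|\le 1-(1-\lambda^2)(1-|A_i|/W).
\]
Since $1-\lambda^2>1/5$, this proves (\ref{hit}).

Next take $q$ zones, no two of them consecutive, and let the event $E_e$ depend only on the part of $\omega$ in the $e$-th of them. For $h\ge\ell$ all entries of $M^h$ are at most $1/W+\lambda^\ell\le2/W$. So the Markov property gives
\begin{equation}\label{mix}
\Pr[E_1\cap\cdots\cap E_q]\le2^q\Pr[E_1]\cdots\Pr[E_q].
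\end{equation}

\section{Bounding row circuits and programs from below}

{\bf 4.1} A {\it cut} is a pair $(U,R)$, where $U$ is a set of variables and $R\subseteq\Mod(\varphi,k)$, such that for all $x,x'\in R$ the {\it hybrid} $(x\setminus U)\cup(x'\cap U)$ is again a $k$-model. In particular $|x\cap U|$ is the same for all $x\in R$.

Consider a program that accepts exactly $\Mod(\varphi,k)$, and delete the nodes that lie on no source-sink path. Each source-sink path mentions all variables, since otherwise it would accept bitstrings of two different weights. Hence all paths from the source to a given node mention the same set $U$ of variables. If $R$ is the set of bitstrings accepted by paths through that node, then $(U,R)$ is a cut.

Now consider a row circuit that computes $\Mod(\varphi,k)$. For a gate $F$ with $U:=\supp(F)$, let $R(F)$ be the set of all $k$-models $x$ such that
\[
x\cap U\in F\qquad\mbox{and}\qquad (x\setminus U)\cup z\in\Mod(\varphi,k)\ \mbox{ for all }z\in F.
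\]
Then $(U,R(F))$ is a cut. For the last gate $R(F)=\Mod(\varphi,k)$. Each $x\in R(F)$ can be passed down as follows:
\begin{equation}\label{down}
\begin{array}{l}
\mbox{if $F$ is a product, then $x\in R(G)$ for both sons $G$;}\\[2pt]
\mbox{if $F$ is a union, then some son $G$ has $x\in R(G)$ and $x\cap\supp(F)\subseteq\supp(G)$.}
\end{array}
\end{equation}
Indeed, if $F=G\times G'$, then $x\cap\supp(G)\in G$, and replacing this part by another member of $G$ keeps $x\cap U$ inside $F$. If $F$ is a union, take a son that contains $x\cap U$.

{\bf 4.2} Fix a program or a row circuit for $\Mod(\varphi,k)$ with at most $n^{D+2}$ nodes or gates. From now on `cut' means the cut of one of these nodes or gates.

Given an address $a$ and a set $U$ of variables, let $\theta_j(U)$ be the fraction of the idle variables of zone $j$ that lie in $U$. Put $\theta(U):=(\theta_1(U),\ldots,\theta_m(U))$, and let $\tb(U)$ be the average of these numbers. We choose $t$ so that for all cuts $(U,R)$, all addresses $a$ and all zones $j$:
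\begin{equation}\label{twin}
\mbox{the fraction of the live variables of zone $j$ that lie in $U$ is within $0.01$ of $\theta_j(U)$.}
\end{equation}
Such a $t$ exists. For uniformly random $t$, the difference of the two fractions is an average of $\ell$ independent symmetric random variables in $[-1,1]$, one for each layer. By Hoeffding's inequality its absolute value exceeds $0.01$ with probability at most $2e^{-\ell/20000}\le2n^{-5D}$. There are only $n^{D+2}Km\le mn^{2D+1}$ cases to consider.

Fix an address $a$ and a cut $(U,R)$. Let ${\cal W}$ be the set of walks $\omega$ such that $x(a,\omega,S)\in R$ for some $S$. A zone is {\it narrow} if, with probability at most $8/W$, the random walk coincides on that zone with a member of ${\cal W}$. Otherwise the zone is {\it wide}. A wide zone $j$ is {\it inner} if $\theta_j(U)\ge0.98$, and {\it outer} if $\theta_j(U)\le0.02$. The cut {\it separates at $a$} if it has both an inner and an outer zone.

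For orientation, think of a node halfway down the BDD of 2.3. It knows the address, a vertex of the walk, and the weight read so far. The first lemma says that every separating cut knows about as much. The second says that knowing weights is costly. Both are proved in Section 5.

{\bf Lemma 1:} {\it Let $t$ satisfy (\ref{twin}). For every cut $(U,R)$ and every address $a$ the following hold.

(i) Every wide zone is inner or outer.

(ii) If the cut separates at $a$, then $\Pr[\omega\in{\cal W}]\le8/W$, and it separates at no other address.

(iii) The number $|S\cap U|$ is the same for all test strings $x(a,\omega,S)\in R$.

(iv) If the cut belongs to a gate that is a 01g-row, then it has no inner zone.}

{\bf Lemma 2:} {\it Fix an address and let $S$ be distributed as in 3.3.

(i) For every set $U$ of variables, $\Pr[S\cap U=\emptyset]=O\big(k\,e^{-k_0\tb(U)/2}\big)$.

(ii) Let $d\in\{1,2\}$ and let $U_1,\ldots,U_d$ be disjoint sets of variables. Let $\Delta$ be the absolute value of a $(d+1)\times(d+1)$ minor of the matrix with rows $(1,\ldots,1),\theta(U_1),\ldots,\theta(U_d)$. Then for all integers $h_1,\ldots,h_d$,}
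\[
\Delta\cdot\Pr\big[\,|S\cap U_e|=h_e\mbox{ for }e=1,\ldots,d\,\big]=O(k^{-d}).
\]

{\bf 4.3} We can now state and prove the main result.

{\bf Theorem:} {\it For every integer $D\ge1$ there is a constant $C$ with the following property. Let $n\ge C$ and $n\le s\le n^D$. Then the function $\varphi:\{0,1\}^n\to\{0,1\}$ of 3.1 has a BDD with at most $s$ nodes, and for all $k$ with $C\log n\le k\le n/2$:

(a) every row circuit that computes $\Mod(\varphi,k)$ has at least $sk^2/(C\log n)$ gates;

(b) every nondeterministic read-once branching program that accepts exactly $\Mod(\varphi,k)$ has at least $snk/(C\log n)$ nodes.}

{\it Proof.} Take $C$ so large that $k\ge4L$. We may assume that there are at most $n^{D+2}$ gates or nodes, since otherwise there is nothing to prove. Choose $t$ as in 4.2. Fix an address $a$, and let $x=x(a,\omega,S)$ be a random test string.

Call a cut {\it tame} if it has fewer than $2q=0.04m$ narrow zones. A cut that is not tame has $q$ narrow zones of which no two are consecutive. By (\ref{mix}) its set $R$ contains $x$ with probability at most $(16/W)^q$. Since $n^{D+2}(16/W)^{D+3}=o(1)$, we obtain:
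\begin{equation}\label{tame}
\mbox{with probability $1-o(1)$, all cuts $(U,R)$ with $x\in R$ are tame.}
\end{equation}
By Lemma 1(i), a tame cut without outer zone has $\tb(U)\ge0.96\cdot0.98>1/2$, and a tame cut without inner zone has $\tb(U)\le0.04+0.02<1/16$. Therefore:
\begin{equation}\label{mid}
\mbox{a tame cut has an outer zone if $\tb(U)\le\frac12$, and an inner zone if $\tb(U)\ge\frac1{16}$.}
\end{equation}
We begin with the easier part.

{\it Part (b).} Along a path that accepts $x$, the set $U$ grows from the empty set to the set of all variables, by at most one variable per step. There are $WL$ idle variables, so at least $WL/3$ nodes of the path have $1/16\le\tb(U)\le1/2$. By (\ref{tame}) and (\ref{mid}), the expected number of nodes whose cut separates at $a$ and has $x\in R$ is $\Omega(n)$.

On the other hand, let $(U,R)$ be a fixed cut that separates at $a$. The event $x\in R$ forces $\omega\in{\cal W}$, and by Lemma 1(iii) it prescribes $|S\cap U|$. An inner and an outer zone provide a minor $\Delta\ge0.96$ in Lemma 2(ii), with $d=1$. Since $\omega$ and $S$ are independent, Lemma 1(ii) now gives $\Pr[x\in R]=O(1/(Wk))$.

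Hence $\Omega(Wnk)$ nodes separate at $a$. By Lemma 1(ii) different addresses need different nodes. So there are $\Omega(KWnk)$ nodes, which is $\Omega(snk/\log n)$ by (\ref{par}).

{\it Part (a).} We write $\theta(F)$ for $\theta(\supp(F))$, and likewise $\tb(F)$. A {\it wire} is a pair $(F,G)$ in which $G$ is a son of $F$. Let $\Delta(F,G)$ be the largest absolute value of a $3\times3$ minor of the matrix with rows
\[
(1,\ldots,1),\qquad\theta(G),\qquad\theta(F)-\theta(G).
\]
Let ${\cal E}_a$ be the set of wires $(F,G)$ for which the cut of $F$ separates at $a$. Define the {\it charge} of $x$ as
\[
c(x):=\sum\big\{\Delta(F,G):\ (F,G)\in{\cal E}_a,\ x\in R(F)\cap R(G)\big\},
\]
with one summand for each wire.

For a fixed wire in ${\cal E}_a$, the event $x\in R(F)\cap R(G)$ confines $\omega$ to a set of probability at most $8/W$. By Lemma 1(iii) it also prescribes how many elements $S$ has in each of the disjoint sets $\supp(G)$ and $\supp(F)\setminus\supp(G)$. Lemma 2(ii) with $d=2$ therefore yields
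\begin{equation}\label{up}
\mathbb E\,c(x)=O\big(|{\cal E}_a|/(Wk^2)\big).
\end{equation}

Call $x$ {\it typical} if the event in (\ref{tame}) holds and if $S$ meets $\supp(F)\setminus\supp(G)$ for every wire with $\tb(F)-\tb(G)\ge1/16$. By Lemma 2(i) and $k_0\ge\ell$, the second condition fails with probability $O(n^{D+3}e^{-\ell/32})=o(1)$. We claim that
\begin{equation}\label{low}
c(x)\ge0.08\quad\mbox{for every typical }x.
\end{equation}

To prove this, start at the last gate $F_0$ and descend through gates $F_1,F_2,\ldots$ with $x\in R(F_i)$ until a 01g-row is reached. At a product go to a son with the larger value of $\tb$. At a union go to the son provided by (\ref{down}). All coordinates of $\theta(F_i)$ are nonincreasing in $i$.

We have $\tb(F_0)=1$, because every idle variable occurs in some test string. The final 01g-row has $\tb<1/16$, by (\ref{mid}) and Lemma 1(iv). At a product $\tb$ loses at most half of its value. At a union it drops by less than $1/16$, because $x$ is typical. In both cases $\tb(F_i)>1/8$ implies $\tb(F_{i+1})\ge\tb(F_i)/2$. Let $F_\alpha$ be the first gate with $\tb\le1/2$, and $F_\beta$ the first with $\tb\le1/8$. Then
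\[
1/4<\tb(F_\alpha)\le1/2,\qquad 1/16<\tb(F_\beta)\le1/8 .
\]
By (\ref{mid}) the cuts of $F_\alpha,\ldots,F_\beta$ all separate at $a$.

Choose an outer zone $j_1$ of $F_\alpha$ and an inner zone $j_2$ of $F_\beta$. By monotonicity, $\theta_{j_1}\le0.02$ and $\theta_{j_2}\ge0.98$ at all of $F_\alpha,\ldots,F_\beta$. Since $\tb$ drops by more than $1/8$, there is a zone $j_3$ with $\theta_{j_3}(F_\alpha)-\theta_{j_3}(F_\beta)\ge1/8$. It differs from $j_1$ and $j_2$.

For $\alpha\le i<\beta$ let $(u_1,u_2,u_3)$ and $(w_1,w_2,w_3)$ be the entries of $\theta(F_{i+1})$ and of $\theta(F_i)-\theta(F_{i+1})$ in these three zones. The $w$'s are nonnegative, so
\begin{align*}
\Delta(F_i,F_{i+1})\ \ge\ \det\begin{pmatrix}1&1&1\\u_1&u_2&u_3\\w_1&w_2&w_3\end{pmatrix}
&=w_3(u_2-u_1)+w_1(u_3-u_2)-w_2(u_3-u_1)\\
&\ge0.96\,w_3-w_1-w_2 .
\end{align*}
Summed over $i$, the right side telescopes to at least $0.96/8-0.02-0.02=0.08$. This proves (\ref{low}).

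Comparing (\ref{up}) with (\ref{low}) gives $|{\cal E}_a|=\Omega(Wk^2)$. The $K$ sets ${\cal E}_a$ are disjoint by Lemma 1(ii), and each gate has at most two sons. So there are $\Omega(KWk^2)=\Omega(sk^2/\log n)$ gates. $\square$

{\bf 4.4} Part (a) applies to several other formats. A {\it monotone arithmetic circuit} computes a polynomial from variables and nonnegative constants by binary additions and multiplications.

{\bf Corollary:} {\it Under the assumptions of the Theorem, each of the following has size $\Omega(sk^2/\log n)$:

(i) every DNNF for $\Mod(\varphi,k)$;

(ii) every row circuit for the models of $\varphi$ of weight at most $k$, even if its rows may also contain blocks of the form `at least $h$ ones' (for $h=0$ these are don't-care symbols);

(iii) every monotone arithmetic circuit for the homogeneous part of degree $k$ of the polynomial $P:=\sum_{x:\,\varphi(x)=1}\prod_{i:\,x_i=1}X_i$.}

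{\it Proof.} (i) At the cost of a constant factor, remove constants and make all gates binary. Replace each literal $x_i$ by the row $\{\{x_i\}\}$, each literal $\neg x_i$ by the row $\{\emptyset\}$, and $\vee,\wedge$ by $\cup,\times$. Expand the DNNF into a disjunction of terms. The row circuit computes the sets of positive literals of these terms. Each term is consistent and implies $|x|=k$, so it mentions all variables. Hence the row circuit computes $\Mod(\varphi,k)$.

(ii) Replace every gate by the set of its members of largest weight. Each row becomes a 01g-row. A product remains the product of its sons. A union remains the union of its sons or becomes equal to one of them. The last gate becomes $\Mod(\varphi,k)$.

(iii) Remove the gates that compute $0$ or do not feed the output, and replace each polynomial by its set of monomials. There is no cancellation and the output is multilinear, so the two factors of a product have no variable in common. We obtain a row circuit for $\Mod(\varphi,k)$. $\square$

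The circuits produced in [ABJM, Prop.\ 4.1] fall under (ii) once their gates are made binary and their empty gates are removed. As for (iii), the polynomial $P$ itself has a monotone circuit of size $O(s+n\log n)$. To get one, forget the weights in (\ref{rec}), and obtain the products $\prod_{x_i\in Y}(1+X_i)$ from the segments of 2.2. Taking $s\ge n\log n$ shows that, in the range of the Theorem, Strassen's factor $k^2$ is optimal for monotone circuits up to a logarithm.

\section{What a cut knows about walks and weights}

It remains to prove Lemma 1 (in 5.1) and Lemma 2 (in 5.2).

{\bf 5.1} {\it Proof of Lemma 1.} If ${\cal W}=\emptyset$, then all zones are narrow and there is nothing to show. So let ${\cal W}\ne\emptyset$.

Consider test strings $x,x'\in R$, with any addresses and with walks $(v_i)$ and $(v_i')$. Their hybrids have selectors $t$. In a hybrid, a vertex of layer $i$ can thus be open only through one of the $2W$ variables $y(i,v,b,t_i)$. Among these variables a test string has exactly one $1$, namely its marker. If the marker of $x$ were in $U$ and that of $x'$ were not, then $(x\setminus U)\cup(x'\cap U)$ would have no open vertex in layer $i$. This is impossible for a model. Consequently the set
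\[
I:=\{i:\mbox{ the marker of layer $i$ lies in }U\}
\]
is the same for all test strings in $R$. Moreover:
\begin{equation}\label{hyb}
\begin{array}{l}
\mbox{the hybrid $(x\setminus U)\cup(x'\cap U)$ has the markers of $x'$ on $I$ and those of $x$ off $I$;}\\[2pt]
\mbox{these markers are live for the address of the hybrid, and they describe a walk.}
\end{array}
\end{equation}

Suppose that exactly one of the layers $i,i+1$ is in $I$. Applying (\ref{hyb}) to the pair $x,x'$ or to the pair $x',x$ shows that $v_i'$ is adjacent to $v_{i+1}$. Keep $x$ fixed and let $x'$ vary. Then the $i$-th vertex takes at most $8$ values on ${\cal W}$. The $i$-th vertex of the random walk is uniform, so the zone of layer $i$ is narrow, and $\Pr[\omega\in{\cal W}]\le8/W$.

(i) By the last paragraph a wide zone $j$ is contained in $I$ or is disjoint from $I$. In the first case all walks of ${\cal W}$ stay, on this zone, within the sets $A_i:=\{v:y(i,v,a(i),t_i)\in U\}$. If fewer than $99\%$ of the live variables of the zone were in $U$, then by (\ref{hit}) the random walk would stay within these sets with probability at most $e^{-\ell/1000}\le8/W$. The zone would be narrow. So at least $99\%$ are in $U$, and (\ref{twin}) gives $\theta_j(U)\ge0.98$. In the second case the same argument, applied to the complement of $U$, gives $\theta_j(U)\le0.02$. In particular inner zones are contained in $I$, and outer zones are disjoint from $I$.

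(ii) If the cut separates at $a$, then $I$ contains some layers but not all. As we have seen, this implies $\Pr[\omega\in{\cal W}]\le8/W$. Let $x,x'\in R$ be test strings with addresses $a,a'$, and let $a''$ be the address of the hybrid in (\ref{hyb}). A whole zone lies in $I$, so $a''(i)=a'(i)$ on that zone, whence $a''=a'$. A whole zone lies outside $I$, so likewise $a''=a$. Thus $R$ contains no test string with an address $a'\ne a$, and the cut cannot separate at such an address.

(iii) Test strings with address $a$ agree on the address bits, the selectors and the dummy variables. Those in $R$ have exactly $|I|$ markers in $U$. Since $|x\cap U|$ is constant on $R$, so is $|S\cap U|$.

(iv) Let the gate $F$ be a 01g-row, let $x,x'\in R(F)$ be test strings with address $a$, and let $i\in I$ with $i<L$. We claim that $v_i'$ is adjacent to $v_{i+1}$. This is clear if $v_i'=v_i$. Otherwise the marker $y$ of $x$ in layer $i$ lies in $(x\cap U)\setminus x'$. The members $x\cap U$ and $x'\cap U$ of $F$ have equally many $1$'s in the block of $y$. So this block contains some $y'\in(x'\cap U)\setminus x$.

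Exchanging $y$ for $y'$ keeps $x\cap U$ inside $F$. Therefore $(x\setminus\{y\})\cup\{y'\}$ is a model. It has address $a$ and selectors $t$, because $x$ and $x'$ agree there. It must have an open vertex in layer $i$, which forces $y'$ to be the marker of $x'$ in that layer. Its open vertices must form a walk, and the claim follows. As before, the zone of layer $i$ is narrow. So every zone contained in $I$ is narrow, and there is no inner zone. $\square$

{\bf 5.2} {\it Proof of Lemma 2.} Write $\Pr_0$ for probabilities in the experiment of 3.3 before the conditioning. Put $\nu:=\rho N=k_0/m$. Then $\nu=\Theta(k)$, and $\nu$ tends to infinity with $n$.

{\bf 5.2.1} We first show that
\begin{equation}\label{total}
{\Pr}_0[\,|S|=k_0\,]=\Omega(1/k).
\end{equation}
With probability $(4m)^{-(m-1)}$ we have $|p_j-\rho|\le\rho/(8m)$ for all $j\ge2$. Given such values, the number $Z$ of elements of $S$ in zones $2,\ldots,m$ has variance at most $2m\nu$, and its mean is within $\nu/8$ of $(m-1)\nu$. By Chebyshev's inequality, $h:=k_0-Z$ then lies in $[3\nu/4,5\nu/4]$ with probability $1-o(1)$.

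Zone $1$ is independent of the others. For such $h$ it contributes exactly $h$ elements with probability
\[
\frac1\rho\int_{\rho/2}^{3\rho/2}\binom Nh p^h(1-p)^{N-h}\,dp
=\frac{\Pr[\Bin(N+1,\frac\rho2)\le h]-\Pr[\Bin(N+1,\frac{3\rho}2)\le h]}{\rho(N+1)} .
\]
The identity is checked by differentiating $\Pr[\Bin(N+1,p)\le h]$ with respect to $p$. By Chebyshev's inequality the numerator is $1-o(1)$, and (\ref{total}) follows.

Part (i) now follows from (\ref{total}) and
\[
{\Pr}_0[S\cap U=\emptyset]\le(1-\rho/2)^{\tb(U)WL}\le e^{-k_0\tb(U)/2}.
\]

{\bf 5.2.2} Let $X$ be a sum of $u\ge0$ independent Bernoulli variables with parameters in $[\rho/2,3\rho/2]$, and put $\tau:=\sqrt{1+\rho u}$. We claim that for all integers $h$,
\begin{equation}\label{local}
\Pr[X=h]=O\Big(\frac{\tau}{\tau^2+(h-\mathbb EX)^2}\Big).
\end{equation}
We have $|1-p+pe^{\mathrm i\xi}|^2=1-4p(1-p)\sin^2(\xi/2)$. So if a sum of independent Bernoulli variables has variance $\sigma^2$, then its characteristic function has modulus at most $\exp(-2\sigma^2\xi^2/\pi^2)$ on $[-\pi,\pi]$. By Fourier inversion, the sum takes each value with probability at most $\min(1,1/\sigma)$.

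Split $X=X'+X''$ into halves with $\lfloor u/2\rfloor$ and $\lceil u/2\rceil$ summands. Each summand has variance between $\rho/8$ and $3\rho/2$. Hence each of $X,X',X''$ takes any given value with probability $O(1/\tau)$.

Now let $\delta:=|h-\mathbb EX|>0$. If $X=h$, then one half deviates from its mean by at least $\delta/2$. By Chebyshev's inequality this has probability $O(\tau^2/\delta^2)$. Given the value of that half, the other half must take one prescribed value. Thus $\Pr[X=h]=O(\tau/\delta^2)$. Together with the bound $O(1/\tau)$ this proves (\ref{local}).

{\bf 5.2.3} For part (ii) we may assume $\Delta>0$. Let $U_0$ be the complement of $U_1\cup\cdots\cup U_d$, and put $h_0:=k_0-h_1-\cdots-h_d$. Under $\Pr_0$, and given $p_1,\ldots,p_m$, the $d+1$ numbers $|S\cap U_e|$ are independent. Their means are
\[
\mu_e=N\sum_{j=1}^m\theta_j(U_e)\,p_j\qquad(0\le e\le d).
\]
Each of them satisfies (\ref{local}) with a parameter $\tau_e$ that does not depend on the $p_j$.

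Fix all $p_j$ except the $d+1$ that belong to the columns of the given minor. The map from the remaining ones to $(\mu_0,\ldots,\mu_d)$ is affine. Since the vectors $\theta(U_e)$ add up to $(1,\ldots,1)$, its determinant is $\pm N^{d+1}\Delta$. So $(\mu_0,\ldots,\mu_d)$ has a density bounded by $1/(\nu^{d+1}\Delta)$. It follows that
\[
{\Pr}_0\big[\,|S\cap U_e|=h_e\mbox{ for }0\le e\le d\,\big]
=O\Big(\frac1{\nu^{d+1}\Delta}\prod_{e=0}^d\int_{-\infty}^{\infty}\frac{\tau_e\,d\mu}{\tau_e^2+(h_e-\mu)^2}\Big)
=O\Big(\frac1{k^{d+1}\Delta}\Big),
\]
because each integral equals $\pi$. Dividing by the probability in (\ref{total}) gives (ii). $\square$

\section{The remaining logarithm}

For our function $\varphi$, part (b) of the Theorem is exact up to a constant factor. Indeed, when the BDD of 2.3 is about to read a variable of layer $i$, the node that it remembers is a sink or belongs to layer $i$ or $i+1$. There are $O(KW)$ such nodes, and $O(K)$ nodes suffice at the address bits and the dummy variables. So this BDD has $O(KWnk)=O(snk/\log n)$ nodes. Thus for $\varphi$ neither reordering nor nondeterminism saves more than a constant factor over Somenzi's construction.

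A BDD is a DNNF of proportional size, and a DNNF for $\Mod(\varphi,k)$ yields a row circuit as in 4.4. Hence part (a) is exact for $\varphi$ as well when $k=\Omega(n)$. In particular, for $s=n$ and $k=\lfloor n/2\rfloor$ the smallest BDD, program, DNNF and row circuit for $\Mod(\varphi,k)$ all have size $\Theta(n^3/\log n)$.

We have not determined whether other functions attain $sk^2$ and $snk$ without the logarithm. Nor have we tried to optimize the constants, which are far too large for the example to be tested numerically.

\section*{References}
\begin{enumerate}
\item[{[ABJM]}] A. Amarilli, P. Bourhis, L. Jachiet, S. Mengel, A circuit-based approach to efficient enumeration, ICALP 2017; arXiv:1702.05589.
\item[{[BCMS]}] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, IJCAI 2016.
\item[{[BRS]}] A. Borodin, A. Razborov, R. Smolensky, On lower bounds for read-$k$-times branching programs, Computational Complexity 3 (1993) 1--18.
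\item[{[BW]}] B. Bollig, I. Wegener, Asymptotically optimal bounds for OBDDs and the solution of some basic OBDD problems, J. Comput. System Sci. 61 (2000) 558--579.
\item[{[CM]}] A. de Colnet, S. Mengel, A compilation of succinctness results for arithmetic circuits, KR 2021; arXiv:2110.13014.
\item[{[GG]}] O. Gabber, Z. Galil, Explicit constructions of linear-sized superconcentrators, J. Comput. System Sci. 22 (1981) 407--420.
\item[{[HLW]}] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439--561.
\item[{[JS]}] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, J. ACM 29 (1982) 874--897.
\item[{[RM]}] R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999) 403--435.
\item[{[S]}] V. Strassen, Vermeidung von Divisionen, J. Reine Angew. Math. 264 (1973) 184--202.
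\item[{[SVBA]}] A. Shih, G. Van den Broeck, P. Beame, A. Amarilli, Smoothing structured decomposable circuits, NeurIPS 2019; arXiv:1906.00311.
\item[{[WS]}] M. Wild, Y. Semegni, Compression with wildcards: All $k$-models of a Binary Decision Diagram, arXiv:1703.08511.
\end{enumerate}

\end{document}
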